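# AC⁰ Restructuring is not Enough: A Lower Bound on Mixed External Negation for Fixed-Size Encoders with Finitely Many Position Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sullivan (2024) proved that a transformer encoder can cancel repeated external negation, provided that its input is restructured and has bounded length. We ask whether a better restructuring could remove the length bound. We consider unmasked softmax encoders of fixed size whose positional encoding takes finitely many values, in fixed precision or in exact real arithmetic. We show that (i) on a non-neutral example with a random chain of at most $n$ prefixes drawn from *"it is not true that"* and *"it is false that"* (one token per word), no AC⁰ restructuring lifts accuracy above $1/2+(\log n)^{O(1)}/\sqrt n$, which is optimal up to the logarithmic factor; (ii) accuracy still tends to $1/2$ if the encoder is called $n^{o(1)}$ times over a constant number of rounds; (iii) for finite, unambiguous data with a non-neutral example, AC⁰ restructuring removes the length bound exactly when all prefix lengths contain the same number of factors of two. The weights are arbitrary, and no margin is assumed. Our main tool is a geometric theorem: on $\{0,\dots,h\}^m$, a restricted sub-Pfaffian set of bounded complexity coincides with the positivity set of one polynomial of degree $(\log h)^{O(1)}$.

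## 1 Introduction

A natural language inference (NLI) model labels a premise $P$ and a hypothesis $H$ with *entailment*, *contradiction*, or *neutral*. An external negation such as *"it is not true that"*, placed before $H$, exchanges the first two labels. A chain of these prefixes therefore acts through the parity of their number. Sullivan (2024) calls this pattern the law of the excluded middle (LEM), and finds that fine-tuned transformers generalize it poorly.

That paper also proves an existence result. For a finite dataset, a suitable finite set of prefixes, and a length bound $w$, some fixed-precision encoder models LEM on all inputs of length at most $w$, once they have passed through a restructuring function $f$. The function lists the suffixes of its input, padded into alignment. Sullivan suggests on this basis that the observed failures may stem from training or from input structure, and names the bound $w$ as a limitation.

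This paper asks whether restructuring can remove $w$. Some restriction on $f$ is necessary, since an arbitrary function could cancel the negations itself. We allow all of AC⁰, the functions computed by Boolean circuits of constant depth and polynomial size. Such a function can permute its input, copy and pad it polynomially often, and mark any first-order definable pattern in it. Sullivan's $f$ needs only wires and constants.

The answer depends on the lengths of the prefixes. Sullivan's experiments use $T_{NT}$ = *"it is not true that"* and $T_F$ = *"it is false that"*. Four copies of the first and five copies of the second both occupy twenty tokens, but have opposite effects on the label. We show that a fixed unmasked encoder with finitely many position vectors cannot keep track of such exchanges under any AC⁰ restructuring, even with infinite precision (Theorem 1). Either prefix alone can be handled at all lengths (Theorem 2).

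## 2 Related Work

Chiang et al. (2023) show that fixed-precision encoders are definable in the logic FOC[+;MOD], which is the basis of Sullivan's proof. This logic makes only linear comparisons between counts. Real-valued transformers can also make nonlinear ones (Sälzer et al., 2025).

**Transformers and Parity** Hahn (2020) and Hahn and Rofin (2024) bound how far a softmax transformer's output moves when one token changes. Such bounds restrict the predicted label only in the presence of a margin. Indeed, an exact encoder with the positional feature $i/n$ recognizes parity (Chiang and Cholak, 2022). Kozachinskiy et al. (2026) and Hsu (2026) prove parity lower bounds for one layer. Dooley et al. (2026), building on Karpinski and Macintyre (1997), bound the VC dimension of multi-layer real-valued transformers, and deduce by counting that some symmetric functions are inexpressible. These results do not address AC⁰ preprocessing.

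**Circuits with Threshold Gates** Aspnes et al. (1994) show that a threshold gate on top of AC⁰ cannot compute parity. Beigel et al. (1995) and Beigel (1994) merge several majority gates into one, using the rational approximations of Newman (1964). We use both arguments. For fixed-precision encoders, they and Chiang et al.'s theorem would suffice once parity has been embedded in the task. Our condition on prefix lengths is in the spirit of Barrington et al.'s (1992) characterization of the regular languages in AC⁰.

**Point Counting** The determinant method (Bombieri and Pila, 1989; Pila and Wilkie, 2006) places the rational points of a tame set on a few algebraic hypersurfaces. Habegger (2018) extends it to points near the set. Binyamini et al. (2024) obtain polylogarithmic bounds for Pfaffian sets, and we use their parametrization lemma.

**Contributions** To our knowledge, Theorem 1 is the first lower bound for multi-layer softmax encoders with finitely many position vectors that allows both exact arithmetic and arbitrary AC⁰ preprocessing. The difficulty is that the decision boundary is transcendental and may pass arbitrarily close to the inputs, so polynomial approximation does not preserve the label. Theorem 3 overcomes this by using the determinant method to decide on which *side* of a boundary each integer point lies.

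## 3 Can Restructuring Remove the Length Bound?

**The Task** Let $N$ be a finite set of non-empty strings, called prefixes. A *chain* $\eta$ is a finite sequence of prefixes, and its *depth* $k(\eta)$ is their number. We also write $\eta$ for their concatenation. An example $(P,H,L)$ yields the input $P\#\eta H$, where $\#$ is a separator. The correct label is $G^{k(\eta)}(L)$, where $G$ exchanges entailment and contradiction and fixes neutral.

The *depth-$\le n$ challenge distribution* draws $k$ uniformly from $\{1,\dots,n\}$ and then draws $k$ prefixes independently and uniformly from $N$. This extends Sullivan's challenge sets to several prefixes. We call $N$ *mixed* if two of its members have lengths with different 2-adic valuations (numbers of factors of two). At one token per word, $\{T_{NT},T_F\}$ is mixed.

**Encoders** An *encoder* prepends a CLS token, adds a positional encoding to each word embedding, and applies a fixed number of layers. These consist of unmasked multi-head softmax attention, feed-forward networks, residual connections, and optionally layer normalization. The label is the argmax of an affine map at CLS, with a fixed rule for ties. *Throughout, the positional encoding takes finitely many values.* We allow two kinds of arithmetic.

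- In an *exact* encoder, the weights are arbitrary reals and nothing is rounded. Activation functions may be composed from field operations, comparisons, square roots, exp and erf. This includes ReLU and GELU.
- In a *fixed-precision* encoder, activations lie in a finite set. As in Chiang et al. (2023), averages over positions are computed exactly and then rounded.

Finiteness of the positional encoding is automatic in fixed precision. It also holds for Chiang et al.'s exact encoders, whose sinusoids have rational frequencies. Both classes in Sullivan's proof are thus covered. The *shape* of an encoder consists of its alphabet, architecture, dimensions, number format, and number of position vectors. It excludes the weights and the assignment of vectors to positions.

**Restructuring** Encode a string with one bit per pair of a position and a token, all bits beyond its end being zero. A restructuring function is given by one circuit for each input length, with AND and OR gates of unbounded fan-in over the input bits and their negations. Size counts inputs, outputs and gates. We require neither uniformity nor injectivity.

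A *pipeline* has $R$ rounds of at most $g$ calls each. Every call runs an encoder on a string that such a circuit computes from the input and the labels returned in earlier rounds. A designated call in the last round gives the answer. The weights may vary with the call and the input length. Sullivan's setting is $R=g=1$.

**Theorem 1.** *Fix a mixed set $N$, an encoder shape, and integers $d,R\ge1$. There is a constant $C$ such that the following holds for every non-neutral example and all $n,g,s$. Suppose that a pipeline has $R$ rounds of at most $g$ calls to encoders of this shape. Suppose that its circuits have depth at most $d$ and size at most $s$ at every input length in the depth-$\le n$ challenge distribution. Then its accuracy on that distribution is at most*

$$\frac12+\frac{C\,(g+\log s)^C}{\sqrt n}.$$

*Proof.* Appendix A.4. □

In particular, accuracy $0.51$ with one call requires size $\exp(n^{\Omega(1)})$. For $\{T_{NT},T_F\}$, accuracy $1/2+\Omega(1/\sqrt n)$ is attainable with no restructuring at all (Appendix B.2).

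For the converse, let $D$ be a finite dataset. Call $(D,N)$ *unambiguous* if:

- no premise–hypothesis pair has two labels;
- $\#$ occurs in no premise, hypothesis or prefix;
- no hypothesis begins with a member of $N$;
- distinct occurrences of members of $N$ in a string never overlap.

The set $\{T_{NT},T_F\}$ satisfies the last condition. We say that $(f,T')$ *solves* $(D,N)$ if $T'(f(P\#\eta H))=G^{k(\eta)}(L)$ for every $(P,H,L)\in D$ and every chain $\eta$, including the empty one.

**Theorem 2.** *Every finite unambiguous $(D,N)$ is solved by a fixed-precision encoder together with an injective, length-preserving $f$. On inputs of length $\ell$, the circuits for $f$ can be chosen to have constant depth and*

*i. size $O(\ell)$, if $N$ is not mixed;*

*ii. size $2^{O(\ell^{\varepsilon})}$, for any $N$ and any fixed $\varepsilon>0$.*

*Proof.* Appendix B.1. □

Taking the labels to be the predictions of a given model gives Sullivan's accuracy-matching conclusion with no length bound. Together, the two theorems yield a dichotomy.

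**Corollary 1.** *Let $(D,N)$ be finite and unambiguous, with a non-neutral example. Some encoder and some AC⁰ restructuring solve $(D,N)$ if and only if $N$ is not mixed.*

Theorem 1 rests on the following result. Format and degree are the complexity measures recalled in Appendix A.1.

**Theorem 3.** *For all $m$ and $\mathcal F$ there is a constant $C$ with the following property. Let $S\subseteq\mathbb R^m$ be a restricted sub-Pfaffian set of format $\mathcal F$ and degree $\Delta$, let $h\ge2$ be an integer, and put $B=C(\Delta+\log h)^C$. Then some real polynomial $Q$ of degree at most $B$ satisfies, for every $u\in\{0,\dots,h\}^m$,*

$$u\in S\iff Q(u)>0,\qquad\text{and}\qquad 1\le|Q(u)|\le2^B.$$

*Proof.* Appendix A.3. □

The degree cannot be reduced to $o(\log h)$ even when $S$ is a quadrant, because the conjunction of two majorities on $h$ bits has threshold degree $\Omega(\log h)$ (Sherstov, 2013).

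## 4 Discussion

Theorem 1 is consistent with Sullivan's theorem, whose encoder is chosen after $w$. It shows that for mixed prefixes the shape of that encoder must change as $w$ grows, whichever AC⁰ function replaces $f$.

The theorem also bears on the two explanations that Sullivan proposes. It holds for all weights, so no training procedure can evade it. It holds for all AC⁰ restructurings, so no added structure of that kind can evade it either. Even marking the first token of every prefix does not help.

The roles of training and input structure are different for a single prefix. Its depth parity can be recovered from the length of the chain, which is how Theorem 2(i) proceeds. Success on chains of one repeated prefix is therefore limited evidence that a model composes negations. Mixed chains of equal length and opposite parity exclude this shortcut.

## 5 Conclusion

For unmasked encoders with finitely many position vectors, and finite unambiguous data, we have determined when AC⁰ restructuring removes the length bound from Sullivan's theorem. It does so when all prefix lengths have the same 2-adic valuation. Otherwise accuracy on each non-neutral example is at most $1/2+o(1)$, even in exact arithmetic.

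## 6 Limitations

The results are asymptotic and the constants depend on the shape. We report no experiments, and the theorems do not explain behavior at the small depths that Sullivan tests. Causal masks and relative positional encodings are not covered.

For exact encoders, finiteness of the positional encoding cannot simply be dropped. After mapping *"that"* to 1 and every other token to 0, the encoder of Chiang and Cholak (2022) handles any single example with the prefixes $T_{NT}$ and $T_F$.

Finally, Theorems 1 and 2(ii) both give circuit sizes exponential in a power of the length, but we do not determine the optimal power.

## References

James Aspnes, Richard Beigel, Merrick Furst, and Steven Rudich. 1994. The expressive power of voting polynomials. *Combinatorica*, 14(2).

David Mix Barrington, Kevin Compton, Howard Straubing, and Denis Thérien. 1992. Regular languages in NC¹. *JCSS*, 44(3).

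Saugata Basu, Richard Pollack, and Marie-Françoise Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Richard Beigel. 1994. When do extra majority gates help? *Computational Complexity*, 4.

Richard Beigel, Nick Reingold, and Daniel Spielman. 1995. PP is closed under intersection. *JCSS*, 50(2).

Gal Binyamini, Dmitry Novikov, and Benny Zak. 2024. Wilkie's conjecture for Pfaffian structures. *Annals of Mathematics*, 199(2). Numbering follows arXiv:2202.05305.

Gal Binyamini and Nicolai Vorobjov. 2022. Effective cylindrical cell decompositions for restricted sub-Pfaffian sets. *IMRN*.

Enrico Bombieri and Jonathan Pila. 1989. The number of integral points on arcs and ovals. *Duke Mathematical Journal*, 59(2).

David Chiang and Peter Cholak. 2022. Overcoming a theoretical limitation of self-attention. In *Proc. ACL*.

David Chiang, Peter Cholak, and Anand Pillay. 2023. Tighter bounds on the expressivity of transformer encoders. In *Proc. ICML*.

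Gavin Dooley, Andy Yang, Yijia Jessica Zhu, David Chiang, Peter Cholak, and Anand Pillay. 2026. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.

Philipp Habegger. 2018. Diophantine approximations on definable sets. *Selecta Mathematica*, 24.

Michael Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8.

Michael Hahn and Mark Rofin. 2024. Why are sensitive functions hard for transformers? In *Proc. ACL*.

Johan Håstad. 1986. Almost optimal lower bounds for small depth circuits. In *Proc. STOC*.

Daniel Hsu. 2026. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.

Marek Karpinski and Angus Macintyre. 1997. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 54(1).

Alexander Kozachinskiy, Tomasz Steifer, and Przemysław Wałęga. 2026. Parity, sensitivity, and transformers. arXiv:2602.05896.

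Nathan Linial, Yishay Mansour, and Noam Nisan. 1993. Constant depth circuits, Fourier transform, and learnability. *JACM*, 40(3).

Saburo Muroga. 1971. *Threshold Logic and Its Applications*. Wiley.

Donald J. Newman. 1964. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11(1).

Jonathan Pila and Alex Wilkie. 2006. The rational points of a definable set. *Duke Mathematical Journal*, 133(3).

Marco Sälzer, Chris Köcher, Alexander Kozachinskiy, Georg Zetzsche, and Anthony Widjaja Lin. 2025. The counting power of transformers. arXiv:2505.11199.

Alexander A. Sherstov. 2013. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42(6).

Michael Sullivan. 2024. It is not true that transformers are inductive learners: Probing NLI models with external negation. In *Proc. EACL*, pages 1924–1945.

## A Proofs of Theorems 1 and 3

### A.1 Sub-Pfaffian Sets and Other Tools

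The *restricted sub-Pfaffian sets* are the sets definable in the o-minimal structure $\mathbb R_{\mathrm{rPfaff}}$. They carry two complexity bounds, a *format* $\mathcal F$ and a *degree* $\Delta$ (Binyamini and Vorobjov, 2022). As in any o-minimal structure, the boundary of a definable subset of $\mathbb R^m$ has dimension less than $m$. Beyond this, we use only Facts 1 and 2 about them. The polynomials implicit in these two facts depend on $\mathcal F$.

**Fact 1** (Binyamini et al., 2024, §§2–3).

a. The zero set of a real polynomial of degree $\Delta$ in $m$ variables has format $m$ and degree $\Delta$.

b. Consider a first-order formula of bounded depth, with conjunctions and disjunctions of any arity, built from $j$ sets of format $\mathcal F$ and degree $\Delta$. The set it defines has format $O_{\mathcal F}(1)$ and degree $\mathrm{poly}(\Delta,j)$.

c. A subset of $\mathbb R$ of format $\mathcal F$ and degree $\Delta$ has $\mathrm{poly}(\Delta)$ connected components.

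d. The graph of a fixed Pfaffian function on $\mathbb R$, such as exp or erf, over a compact interval has format and degree bounded independently of the interval. (See also the proof of their Corollary 1.)

**Fact 2** (Binyamini et al., 2024, Lemma 2). Let $Z\subseteq[0,1]^m$ have dimension $\mu$, format $\mathcal F$ and degree $\Delta$. For every $r\in\mathbb N$ and $\varepsilon>0$ there are $\mathrm{poly}(\Delta,r,|\log\varepsilon|)$ maps $\phi:(0,1)^\mu\to Z$ of class $C^r$ with the following properties. All their partial derivatives of order at most $r$ are bounded by 1 in absolute value, and every point of $Z$ is within $\ell_\infty$-distance $\varepsilon$ of one of their images.

**Fact 3** (quantifier elimination and cylindrical decomposition; Basu et al., 2006, Chapters 5, 11 and 14). Fix $m$. Take at most $B$ subsets of $\mathbb R^m$, each defined by an existential formula in at most $2m$ variables with at most $B$ real polynomials of degree at most $B$. Then $\mathbb R^m$ can be partitioned into $\mathrm{poly}(B)$ connected *cells*, each contained in or disjoint from each given set. Every cell is a disjunction of conjunctions of sign conditions, with $\mathrm{poly}(B)$ conditions in all, on polynomials of degree $\mathrm{poly}(B)$. Every cell either is open or is mapped injectively by deleting some coordinate.

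**Fact 4** (Håstad, 1986; Linial et al., 1993, Lemma 2). There is an absolute constant $c_0\ge1$ such that the following holds for every circuit of depth $d$ and size $s$ and every integer $j\ge1$. Independently leave each variable free with probability $(c_0j)^{-d}$, and otherwise give it a uniformly random value. The restricted function is a real polynomial of degree at most $j$, except with probability at most $s2^{-j}$.

### A.2 Notation

- Logarithms are to base 2.
- $\Gamma_m=\{0,1/h,\dots,1\}^m$, where $h\ge2$ is the integer in Theorem 3.
- $u^\omega=u_1^{\omega_1}\cdots u_m^{\omega_m}$ for an exponent vector $\omega$.
- A family of polynomials *decides $S$ on $X$* if their signs (in $\{-1,0,1\}$) at a point of $X$ determine whether it belongs to $S$.
- A polynomial $p$ has *cost at most $B$ on $X$* if $\deg p\le B$ and $1\le|p|\le2^B$ on $X$.

### A.3 Proof of Theorem 3

Implicit constants and polynomials in this subsection depend only on $m$ and $\mathcal F$. For $m\ge2$, put

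$$t=\lceil\log h\rceil,\quad r=t^m,\quad J=2t^{m-1},\quad K=mJ,\quad\theta=2^{-15m}.\tag{1}$$

Let $\phi:(0,1)^{m-1}\to[0,1]^m$ have all partial derivatives of order at most $r$ bounded by 1. For a point $c$ of its domain, let $\tau(z)$ be the Taylor polynomial of $\phi(c+z)$ of degree $r-1$. Define the *tube*

$$U=\{u\in\mathbb R^m:\ \exists z\ \ \|z\|_\infty\le\theta/m,\ \ \|u-\tau(z)\|_\infty\le2\theta^r\}.\tag{2}$$

These $z$ satisfy $\|z\|_1\le\theta$. Whenever $c+z$ is in the domain, Taylor's theorem gives $\|\phi(c+z)-\tau(z)\|_\infty\le\theta^r$. So $U$ contains every point within $\theta^r$ of such a $\phi(c+z)$.

**Lemma 1.** *Some non-zero polynomial $q_U$ of degree at most $K$ vanishes on $U\cap\Gamma_m$.*

*Proof.* Consider the $M=J^m$ monomials $u^\omega$ with every $\omega_i<J$. Each has degree at most $K$. Let $u\in U\cap\Gamma_m$, with witness $z$ in Equation 2.

The coefficients of each coordinate of $\tau$ are bounded in absolute value by those of $\exp(z_1+\dots+z_{m-1})$. In particular, $\|\tau(z)\|_\infty\le\exp(\theta)<2$. Replacing one factor at a time gives

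$$|u^\omega-\tau(z)^\omega|\le K2^{K-1}\cdot2\theta^r\le4^K\theta^r.$$

The coefficients of $\tau^\omega$ are bounded by those of $\exp(K(z_1+\dots+z_{m-1}))$. Its terms of degree at least $r$ therefore contribute at most $\sum_{i\ge r}(K\theta)^i/i!\le\exp(K)\theta^r$. Writing $p_\omega$ for the sum of its remaining terms, we obtain

$$|u^\omega-p_\omega(z)|\le\xi:=8^K\theta^r.\tag{3}$$

The $p_\omega$ have degree less than $r$ in $m-1$ variables. They span a space of dimension at most $r^{m-1}=M/2^m\le M/2$.

Take any $M$ points of $U\cap\Gamma_m$, and let $A$ be the $M\times M$ matrix of the monomials evaluated at these points. Its entries lie in $[0,1]$, so its singular values are at most $M$. By Equation 3, $A$ is entrywise within $\xi$ of a matrix of rank at most $M/2$. Hence its $M/2$ smallest singular values are at most $M\xi$, and

$$|\det(h^KA)|\le(h^{2K}M^2\xi)^{M/2}.$$

Since $h\le2^t$, $M\le2^K$ and $Kt=2mr$, we have

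$$h^{2K}M^2\xi\le2^{2Kt+5K}\theta^r\le2^{14mr}\theta^r<1.$$

But $h^KA$ is an integer matrix, so $\det A=0$. The vectors $(u^\omega)_\omega$ for $u\in U\cap\Gamma_m$ thus lie in a proper subspace of $\mathbb R^M$. A non-zero vector orthogonal to that subspace gives the coefficients of $q_U$. □

**Lemma 2.** *Let $S\subseteq[0,1]^m$ have format $\mathcal F$ and degree $\Delta$. Then $S$ is decided on $\Gamma_m$ by $\mathrm{poly}(\Delta,\log h)$ polynomials of degree $\mathrm{poly}(\Delta,\log h)$.*

*Proof.* We use induction on $m$, for all formats at once. If $m=1$, then $S$ has $\mathrm{poly}(\Delta)$ boundary points $c$ by Fact 1(c), and the polynomials $u-c$ decide it.

Let $m\ge2$, and assume that $S$ is non-empty. Its boundary $Z$ in $\mathbb R^m$ lies in $[0,1]^m$ and has dimension less than $m$. By Fact 1, $Z$ has bounded format and degree $\mathrm{poly}(\Delta)$. Apply Fact 2 with $r$ from Equation 1 and $\varepsilon=\theta^r$, so that $|\log\varepsilon|=15mr$. Add dummy variables to give every map the domain $(0,1)^{m-1}$, and cover this domain by $O(1)$ boxes of radius $\theta/m$ centered in it. The corresponding tubes cover $Z$, and there are $\mathrm{poly}(\Delta,\log h)$ of them.

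Apply Fact 3 to all the tubes $U$ and all the zero sets $\{q_U=0\}$. Put the polynomials defining the cells into our family. Their signs identify the cell $W$ containing a point, so it remains to decide $S$ on each $W\cap\Gamma_m$. There are three cases.

*$W$ is open and lies in no tube.* Then $W$ is disjoint from every tube, and hence from $Z$. Being connected, it is contained in $S$ or disjoint from $S$.

*$W$ is open and lies in a tube $U$.* A non-zero polynomial cannot vanish on all of $W$, so $W$ is disjoint from $\{q_U=0\}$. By Lemma 1, $W\cap\Gamma_m$ is empty.

*$W$ is not open.* Let $\pi$ delete a coordinate and be injective on $W$. For $u\in W\cap\Gamma_m$, we have $\pi(u)\in\Gamma_{m-1}$ and

$$u\in S\iff\pi(u)\in\pi(S\cap W).$$

By Facts 1 and 3, $\pi(S\cap W)$ has bounded format and degree $\mathrm{poly}(\Delta,\log h)$. The inductive hypothesis gives a family deciding it on $\Gamma_{m-1}$. Add the members of that family, composed with $\pi$, to ours.

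There are polynomially many cells, and each contributes polynomially many polynomials of polynomial degree. □

The next lemma is the merging argument of Beigel et al. (1995) and Beigel (1994).

**Lemma 3.** *Let $B\ge1$ and $j\le B$ be integers. Suppose that $p_1,\dots,p_j$ have cost at most $B$ on $X$, and that $p(x,y)$ has cost at most $B$ on $X\times\{\pm1\}^j$. Then some polynomial of cost $O(B^4)$ on $X$ has the same sign there as $p(x,\operatorname{sgn}p_1(x),\dots,\operatorname{sgn}p_j(x))$.*

*Proof.* Using $y_i^2=1$, make $p$ multilinear in $y$. Define

$$V(z)=\prod_{i=0}^B(z+2^i)^{2B},\qquad\psi(z)=\frac{V(z)-V(-z)}{V(z)+V(-z)}.$$

For $1\le z\le2^B$, every ratio $|z-2^i|/(z+2^i)$ is at most 1, and one is at most $1/3$. Hence $0\le V(-z)/V(z)\le9^{-B}$. As $\psi$ is odd, it lies in $[-1,1]$ and within $2\cdot9^{-B}$ of $\operatorname{sgn}z$ whenever $1\le|z|\le2^B$.

By multilinearity, $|p|$ and each $|\partial p/\partial y_i|$ are at most $2^B$ on $X\times[-1,1]^j$. Replacing every $\operatorname{sgn}p_i$ by $\psi(p_i)$ therefore changes $p$ by at most $B2^{B+1}9^{-B}<1/2$. Now

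$$2\,p\big(x,\psi(p_1),\dots,\psi(p_j)\big)\prod_{i=1}^j\big(V(p_i)+V(-p_i)\big)$$

is a polynomial of degree $O(B^4)$. On $X$, each factor of the product lies between 1 and $2^{O(B^3)}$. This gives the required sign and cost. □

We now prove Theorem 3. Let $X=\{0,\dots,h\}^m$. Apply Lemma 2 to $(S/h)\cap[0,1]^m$, whose format and degree are bounded independently of $h$ by Fact 1. Rescaling gives a family that decides $S$ on $X$. Replace each member $q$ by the pair $q\pm\delta$, where $\delta>0$ is smaller than every non-zero value of $|q|$ on $X$. The new family still decides $S$, and its members have no zeros on $X$.

We bound their values by the usual argument for threshold weights (Muroga, 1971). Let $q$ be a member, of degree at most $B_0$. The inequalities

$$\operatorname{sgn}(q(u))\,p(u)\ge1\qquad(u\in X)$$

form a feasible linear system in the $M_0\le(B_0+1)^m$ coefficients of a polynomial $p$ of degree at most $B_0$. The system has integer entries of absolute value at most $h^{B_0}$. Cramer's rule, applied on a minimal face of the feasible set, gives a solution with coefficients at most $M_0!\,h^{B_0M_0}$ in absolute value. This $p$ has the signs of $q$ and cost $\mathrm{poly}(B_0,\log h)$ on $X$.

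Membership in $S$ is now a $\pm1$-valued function of the signs of $j=\mathrm{poly}(\Delta,\log h)$ polynomials, each of cost $\mathrm{poly}(\Delta,\log h)$. The multilinear polynomial representing that function has cost at most $j$ on $\{\pm1\}^j$. Lemma 3 yields $Q$. □

### A.4 Proof of Theorem 1

Implicit constants and polynomials now depend only on $N$, the shape, $d$ and $R$. The *type* of a position other than CLS is its token together with the index of its position vector. Let $m$ be the number of types. The *histogram* $u(\sigma)\in\mathbb N^m$ counts the positions of each type in $\sigma$.

**Lemma 4.** *For every encoder of the given shape, every label $L'$ and every $s\ge2$, there is a polynomial $Q$ of cost $\mathrm{poly}(\log s)$ on $\{0,\dots,s\}^m$ such that the encoder assigns $L'$ to a string $\sigma$ of length at most $s$ if and only if $Q(u(\sigma))>0$.*

*Proof.* By induction over the layers, positions of the same type have the same activations. A sum over positions is therefore the CLS term plus a sum of $m$ terms weighted by the histogram. So the label is computed from $u(\sigma)$ by a sequence of scalar operations whose number depends only on the shape. Give undefined quotients and roots the value 0, so that this computation also makes sense for absent types.

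Every operation other than exp and erf has a semialgebraic graph whose complexity is bounded independently of the weights. This includes rounding to a fixed finite set and any function on that set. There are finitely many histograms of strings of length at most $s$. All arguments passed to exp and erf on these histograms thus lie in one compact interval, to which we restrict both functions.

Introduce an existentially quantified variable for each intermediate value. By Fact 1, the condition that the computation returns $L'$ defines a set $S\subseteq\mathbb R^m$ whose format and degree are bounded in terms of the shape alone. Apply Theorem 3 with $h=s$. □

**Lemma 5** (Aspnes et al., 1994). *Let $p$ have degree at most $B$ and no zeros on $\{0,1\}^v$, and let $\chi(x)=(-1)^{x_1+\dots+x_v}$. For uniformly random $x$,*

$$|\mathbb E[\chi\operatorname{sgn}p]|\le\frac{B+1}{\sqrt{v+1}}.$$

*Proof.* Let $Y\sim\mathrm{Bin}(v,1/2)$. The multilinear polynomials of degree less than $(v-B)/2$ form a space of dimension $2^v\Pr[Y<(v-B)/2]$. If $\operatorname{sgn}p\ne\chi$ at fewer points than this, some non-zero $q$ in that space vanishes at all of them. Then $\mathbb E[\chi pq^2]>0$, which is impossible because $\deg(pq^2)<v$.

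Hence $\mathbb E[\chi\operatorname{sgn}p]\le\Pr[|Y-v/2|\le B/2]$. Each value of $Y$ has probability at most $1/\sqrt{v+1}$, which gives the upper bound. The same argument applies to $-p$. □

We also use the following consequence of Jensen's inequality, for $Y\sim\mathrm{Bin}(v,\rho)$:

$$\mathbb E\,(Y+1)^{-1/2}\le\big(\mathbb E\,(Y+1)^{-1}\big)^{1/2}\le\big((v+1)\rho\big)^{-1/2}.\tag{4}$$

Choose $\alpha,\beta\in N$ whose lengths have different 2-adic valuations, with $|\alpha|>|\beta|$. Let $a<b$ be the coprime positive integers with $a|\alpha|=b|\beta|$. Exactly one of $a,b$ is even.

Regard chains as words over the alphabet $N$, and consider these codewords:

- the *slots* $\alpha^a$ and $\beta^b$;
- $\alpha^i\nu$ for $1\le i<a$ and $\nu\in N\setminus\{\alpha\}$;
- $\beta^i\nu$ for $1\le i<b$ and $\nu\in N\setminus\{\beta\}$;
- the members of $N\setminus\{\alpha,\beta\}$.

They form a complete prefix code with words of depth at most $b$. Every chain factors uniquely into codewords followed by a proper (possibly empty) initial segment of a codeword.

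Put two chains in the same *class* if their factorizations differ only in the choice of $\alpha^a$ or $\beta^b$ at each slot. A class with $v$ slots is a cube $\{0,1\}^v$, where $x_i=1$ means that slot $i$ holds $\beta^b$. It has three properties.

1. All its chains have the same length in tokens, and each input bit is a constant or a literal in $x$.
2. The depth is $k=k_0+(b-a)\sum_ix_i$ for some $k_0$, so $(-1)^k=(-1)^{k_0}\chi(x)$.
3. Under probabilities proportional to $|N|^{-k}$, the $x_i$ are independent, with $\Pr[x_i=1]=\lambda:=1/(1+|N|^{b-a})<1/2$.

Let $(P,H,L)$ be the given example. Put $I(\eta)=1$ if $k(\eta)\le n$ and the pipeline returns $L$ on $P\#\eta H$, and $I(\eta)=0$ otherwise.

**Lemma 6.** *Suppose that a class has $v$ slots and contains a chain of depth between 1 and $n$. Under the distribution in Property 3,*

$$|\mathbb E[(-1)^kI]|\le\frac{\kappa}{\sqrt{v+1}},\qquad\text{where }\kappa=\mathrm{poly}(g+\log s).$$

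*Proof.* By Property 1, the same circuits and encoders are used throughout the class. The circuits have size at most $s$, and $s\ge v+1$ because size counts the inputs. Record each returned label by three *answer bits* in $\{\pm1\}$, one per label. There are at most $3gR$ answer bits.

Fixing a call, an output bit of its circuit, and values for all earlier answer bits gives a function of $x$. It has a circuit of depth at most $d$ and size at most $s$. There are at most $gRs2^{3gR}$ such functions. Put

$$j=4gR+\lceil3\log s\rceil,\qquad\rho=(c_0j)^{-d}.$$

Generate $x$ in three steps. First set each coordinate to 0 with probability $1-2\lambda$. Then apply the restriction of Fact 4 to the remaining coordinates. Finally, choose the free coordinates uniformly. This produces the distribution in Property 3, and the number $v'$ of free coordinates has law $\mathrm{Bin}(v,2\lambda\rho)$.

By Fact 4 and a union bound, all the functions above have degree at most $j$ after the second step, except with probability

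$$gRs^22^{3gR-j}\le1/s.$$

Fix a restriction for which they do. Interpolating over the earlier answer bits $y$ writes each output bit as a polynomial of degree at most $j+3gR$ in the free coordinates and $y$.

A histogram coordinate is a sum of output bits, namely those for one token at the positions with one position vector. These sums have degree at most $j+3gR$. They lie in $\{0,\dots,s\}$ for all $x$ and $y$, including values of $y$ that cannot occur in a run. By Lemma 4, every answer bit is thus the sign of a polynomial in the free coordinates and the earlier answer bits, with cost $\mathrm{poly}(g+\log s)$ on their whole Boolean domain.

Start with the polynomial for the bit saying that the final label is $L$. Apply Lemma 3 to eliminate the answer bits of round $R-1$, then those of round $R-2$, and so on. Since $R$ is constant, the result is a polynomial $p$ in the free coordinates alone, of cost at most $B=\mathrm{poly}(g+\log s)$.

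By Property 2, $p'=n+\frac12-k$ is affine and has no zeros on the cube. Moreover,

$$I=\tfrac14\big(1+\operatorname{sgn}p+\operatorname{sgn}p'+\operatorname{sgn}(pp')\big).$$

Lemma 5 bounds the absolute value of the conditional expectation of $(-1)^kI$ by $(B+2)/\sqrt{v'+1}$. Averaging over restrictions and applying Equation 4 gives

$$|\mathbb E[(-1)^kI]|\le\frac1s+\frac{B+2}{\sqrt{2\lambda\rho(v+1)}}.$$

Since $1/\rho=\mathrm{poly}(g+\log s)$ and $s\ge v+1$, the lemma follows. □

A correct answer requires $I=1$ when $k$ is even. Because $L$ is not neutral, it requires $I=0$ when $k$ is odd. The accuracy is therefore at most

$$\Pr[k\text{ odd}]+\mathbb E[(-1)^kI]\le\frac12+\frac1{2n}+\frac1n\sum_{\eta:\,k(\eta)\ge1}|N|^{-k(\eta)}(-1)^{k(\eta)}I(\eta).\tag{5}$$

Only classes containing a chain of depth at most $n$ contribute to the sum, and all chains in those classes have depth at most $bn$. Let $v_k$ be the number of slots in a uniformly random chain of depth $k$. By Lemma 6, the sum is at most

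$$\kappa\sum_{k=1}^{bn}\mathbb E\,(v_k+1)^{-1/2}.\tag{6}$$

Extend the random chain to an infinite sequence of independent uniform prefixes. The codewords of this sequence are independent, and each is a slot with probability at least $|N|^{-a}$. The first $\lfloor k/b\rfloor$ codewords lie within the first $k$ prefixes. Thus $v_k$ stochastically dominates $\mathrm{Bin}(\lfloor k/b\rfloor,|N|^{-a})$, and Equation 4 gives

$$\mathbb E\,(v_k+1)^{-1/2}\le\sqrt{b|N|^a/k}.$$

The expression in Equation 6 is therefore $O(\kappa\sqrt n)$. Substituting into Equation 5 proves Theorem 1. □

## B Upper Bounds

### B.1 Proof of Theorem 2

Let $c=\max_{(P,H,L)\in D}|P\#H|+\max_{\nu\in N}|\nu|$. The *tag* of a string $\sigma$ consists of its first $c$ tokens, its last $c$ tokens (all of $\sigma$ if it is shorter), and a residue $\gamma(\sigma)$.

- For (i), let $e$ be the common 2-adic valuation of the prefix lengths, and put $\gamma(\sigma)=|\sigma|\bmod2^{e+1}$.
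- For (ii), let $\gamma(\sigma)$ be the parity of the number of occurrences of members of $N$ in $\sigma$.

Let $f$ replace each token of $\sigma$ by the pair of that token and the tag. This function is injective and length-preserving, and has a finite output alphabet. In case (i), at a given input length, each output bit depends on $O(1)$ input bits. In case (ii), we also need the parity of $O(\ell)$ occurrence indicators. This has constant-depth circuits of size $2^{O(\ell^\varepsilon)}$: use a tree of parities of fan-in $\lceil\ell^\varepsilon\rceil$, each written in disjunctive normal form.

We claim that the tag of $P\#\eta H$ determines $P$, $H$ and $k(\eta)\bmod2$. The first $c$ tokens contain $\#$, so they determine $P$.

Suppose that $P\#\eta H$ and $P\#\eta'H'$ have the same tag and $H\ne H'$. Without loss of generality, $H'=zH$ with $z$ non-empty. The second string ends in $\#zH$ or in $\nu zH$ for some $\nu\in N$. That ending has length at most $c$, so the first string shares it. In the former case, $z=\eta$. In the latter, $\nu z$ is a final segment of $\eta$, and this occurrence of $\nu$ is one of the prefixes making up $\eta$, since occurrences do not overlap. Either way, $z$ is a non-empty concatenation of prefixes. Then $H'$ begins with a member of $N$, contrary to assumption. So the tag determines $H$.

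In case (i), the tag now determines $|\eta|\bmod2^{e+1}$, and $|\eta|\equiv2^ek(\eta)\pmod{2^{e+1}}$. In case (ii), the number of occurrences in the input is $k(\eta)$ plus the numbers in $P$ and in $H$. This proves the claim.

The correct label is therefore a function of the tag. Embed each tagged token as the one-hot vector of that label, and embed CLS and all positions as zero. One uniform attention head gives CLS this vector multiplied by $\ell/(\ell+1)\ge1/2$. With one fractional bit, its non-zero entry survives rounding, and the argmax is correct. □

### B.2 Sharpness of the Rate

Let $N=\{T_{NT},T_F\}$, let $f$ be the identity, and fix a non-neutral example $(P,H,L)$. The two prefixes occur equally often in $\eta$ if and only if the numbers of tokens *"true"* and *"false"* in $P\#\eta H$ differ by a constant determined by $P$ and $H$. This condition is a sentence of FOC[+;MOD], so an exact encoder tests it (Chiang et al., 2023, Theorem 5).

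Let that encoder return $L$ if the condition holds and $G(L)$ otherwise. It is correct at every odd depth, and on every balanced chain of even depth. For $n\ge2$, its accuracy is at least

$$\frac12+\frac1n\sum_{i=1}^{\lfloor n/2\rfloor}\binom{2i}{i}4^{-i}=\frac12+\Omega\!\left(\frac1{\sqrt n}\right).$$
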